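# A Short Proof that MacroPlanner Is Optimal for Inverted Tree Reducible Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Jonsson's theorem that the algorithm MacroPlanner is complete and optimal for inverted tree reducible planning problems with a non-empty goal. We replay an arbitrary plan lazily. Each variable has a clock, and catches up with the clock of its child only when a condition requires it. The replay uses each action of the plan at most once, and each of its recursive calls traces a path in a graph that the algorithm searches. Optimality follows without any exchange argument on shortest plans. We also include polynomial bounds for Jonsson's two tractable subclasses, the second under a restriction on the goal that cannot simply be dropped.

## 1. Introduction

The causal graph is one of the main tools for identifying planning problems that can be solved efficiently. Even when this graph is very simple, a shortest plan may be exponentially long, as in Tower of Hanoi. A planner can still be fast on such problems if it writes its output as a hierarchy of macros. However, a planner that combines only a few stored macros ignores most action sequences, and one has to prove that it does not ignore all the optimal ones.

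Jonsson (2009) proved this for the algorithm MacroPlanner and the class **IR** of inverted tree reducible problems. His main theorem (Theorem 3.3 both there and here) says that the algorithm finds an optimal plan when there is a plan, and reports failure otherwise. His proof maintains an invariant about shortest paths: for every reachable state that satisfies a projected pre-condition, some macro satisfying that condition is a prefix of a shortest path to the state. The invariant is established by an induction on search nodes inside an induction on variables. The inner step projects a shortest path onto subtrees, splits the projections, moves an action across the leftover pieces, and checks that the spliced path is still shortest.

We prove the same theorem, for the same algorithm, by direct simulation. A seven-line procedure replays a given plan on demand. One lemma checks that each variable has the right value when it is needed. A second lemma, proved by a single induction, shows that the algorithm has a macro at least as good as each call of the procedure. Neither lemma mentions distances in the state space or leftover paths, and the replayed plan need not be optimal until the final comparison. We assume only that the goal is non-empty, which is weaker than Jonsson's standing assumption that it mentions the root variable. The only outside fact we use is the correctness of Dijkstra's algorithm.

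Section 2 fixes notation. Section 3 describes the algorithm and the replay, and states the results. Section 4 discusses earlier work and Section 5 concludes. The main theorem is proved in Appendices A and B. Appendix C treats running time and is not needed for that proof.

## 2. Notation

We mostly follow Jonsson (2009). Let $V$ be a finite set of variables, each with a finite domain $D(v)$. A *partial state* $x$ assigns values to a set $V_x\subseteq V$, and is also called a *state for* $V_x$. Its restriction to a set $W$ is $x|W$. We write $x\sim y$, and say that $x$ and $y$ *match*, if they agree on their common variables. The partial state $x\oplus y$ combines the assignments of $x$ and $y$, with priority to $y$.

A planning problem $P=\langle V,init,goal,A\rangle$ has a state $init$ for $V$, a non-empty partial state $goal$, and a finite set $A$ of actions. An action $a$ has a pre-condition $pre(a)$ and a non-empty post-condition $post(a)$. It can be applied in a state $s\sim pre(a)$, and then yields $s\oplus post(a)$. A sequence $\sigma$ *leads from $p$ to $q$* if its elements can be applied in turn from $p$ and the result is $q$. We write $post(\sigma)$ for the composition of their post-conditions. A *plan* is a sequence of actions that leads from $init$ to a state matching $goal$. It is *optimal* if no plan is shorter.

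A *macro from $p$ to $q$* is a triple $\langle p,\sigma,q\rangle$, where $\sigma$ is a sequence of actions and previously built macros. It is used like an action with pre-condition $p$ and post-condition $q$, and it is *well-defined* if $\sigma$ leads from $p$ to $q$. Expanding well-defined macros into their sequences does not change where a sequence leads. The *length* of a macro or sequence is the number of actions in its full expansion.

The *causal graph* has an edge $(w,v)$, $w\ne v$, whenever some action mentions $w$ in its pre- or post-condition and $v$ in its post-condition.

## 3. The Class IR

**Definition 3.1.** *A problem belongs to* **IR** *if its causal graph is acyclic and, in the transitive reduction of that graph, every variable $v$ except one root $r$ has exactly one outgoing edge.*

The head of this edge is the *child* $v^+$ of $v$, and $Pa(v)=\{w:w^+=v\}$ is the set of *parents* of $v$. Let $V_v$ consist of $v$ and its ancestors, so that $V_r=V$. We use two immediate consequences of the definition.

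- The post-condition of an action mentions a single variable $v$, since two would create a cycle. We say that the action *acts on* $v$. Its pre-condition mentions only variables in $V_v$.
- The set $V_v$ is the disjoint union of $\{v\}$ and the sets $V_w$ for $w\in Pa(v)$.

### 3.1 Plan Generation

We restate MacroPlanner (Jonsson, 2009, Algorithms 1–4, without the optional pruning) in terms of the graphs it searches. For each variable $v$, after treating the parents of $v$, it builds a set $M_v$ of macros between states for $V_v$. These macros achieve the *projected pre-conditions* $Z_v$. The set $Z_v$ consists of the non-empty restrictions $x|V_v$, where $x$ is $goal$ or the pre-condition of an action on a proper descendant of $v$. In particular, $Z_r=\{goal\}$.

**Compose**$(v,p,x)$ takes a state $p$ for $V_v$ and a partial state $x$. For each parent $w$ with $(p|V_w)\not\sim x$, it picks a macro in $M_w$ from $p|V_w$ to a state matching $x$. It lists the picks in a fixed order of the parents, and returns all sequences that can be formed in this way. The result depends on $x$ only through $x|V_v$.

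**Solve**$(v,s)$ searches a graph on the states for $V_v$. Two kinds of arcs leave a state $p$.

- A *step* is given by an action $a$ on $v$ with $pre(a)\sim(v=p(v))$ and a sequence $\sigma\in\text{Compose}(v,p,pre(a))$. It has label $\langle\sigma,a\rangle$ and ends in $p\oplus post(\sigma)\oplus post(a)$.
- An *exit* is given by a condition $z\in Z_v$ with $z\sim(v=p(v))$ and a sequence $\sigma\in\text{Compose}(v,p,z)$. It has label $\sigma$ and ends in $p\oplus post(\sigma)$.

A *route* consists of zero or more steps followed by one exit. Its label is the concatenation of their labels, and its length is the length of that label. Solve runs Dijkstra's algorithm from $s$ over the steps and tries all exits from each state it reaches. For each $q$ at the end of a route from $s$, it returns one macro $\langle s,\sigma,q\rangle$, where $\sigma$ labels a shortest route from $s$ to $q$.

**GetMacros**$(v)$ runs Solve from $init|V_v$, and then from each new state that appears as the post-condition of a returned macro. The set $M_v$ collects all the results. Hence, by construction:

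> $(*)$ If $p$ is $init|V_v$ or the post-condition of a macro in $M_v$, and there is a route of length at most $k$ from $p$ to $q$, then $M_v$ contains a macro of length at most $k$ from $p$ to $q$.

**MacroPlanner** returns "fail" if $M_r$ is empty, which happens exactly when Solve$(r,init)$ returns nothing. Otherwise its *solutions* are the macros in $M_r$ that start in $init$, as in Jonsson's proofs.

Steps and exits are Jonsson's successors of the first and second type. His pseudo-code can also be read as allowing a macro of a parent in place of $a$ in a step. We follow his text, but Appendices A and B apply unchanged to either reading.

### 3.2 Replaying a Plan

The following procedure is used only in the analysis. Fix a plan $\langle a_1,\dots,a_n\rangle$ that visits the states $s_0=init,s_1,\dots,s_n$. The procedure maintains a global state $c$, initially $init$, and a *clock* $\tau(v)$ for each variable, initially $0$. The clock records how much of the plan $v$ has read. We give the root a formal child $r^+$ whose clock is fixed at $\tau(r^+)=n$, and we call Replay$(r,goal)$.

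**Algorithm 1** Replay$(v,x)$

```
1: while τ(v) < τ(v⁺) do
2:     a ← action number τ(v)+1 of the plan
3:     if a acts on v then
4:         for all w ∈ Pa(v) with (c|V_w) ≁ pre(a) do Replay(w, pre(a))
5:         c ← c ⊕ post(a)
6:     τ(v) ← τ(v) + 1
7: for all w ∈ Pa(v) with (c|V_w) ≁ x do Replay(w, x)
```

The run terminates, since calls move from a variable to its parents and each iteration advances a bounded clock. The action $a_i$ is applied only when the clock of the variable it acts on moves from $i-1$ to $i$. Thus *the whole run applies at most $n$ actions*.

### 3.3 Example

Take binary variables $v_1,v_2,v_3$, all initially $0$, with goal $(v_1=1,v_3=1)$ and actions

$$
\begin{aligned}
b&=\langle(v_1=0,v_2=0);(v_2=1)\rangle,\\
d&=\langle(v_1=0);(v_1=1)\rangle,\\
e&=\langle(v_2=1,v_3=0);(v_3=1)\rangle.
\end{aligned}
$$

We replay the plan $\langle b,d,e\rangle$. The root $v_3$ advances its clock to $2$ and finds that $e$ needs $v_2=1$. It calls $v_2$, which applies $b$ while catching up. No condition on $v_1$ has been violated, so the clock of $v_1$ stays at $0$. The root now applies $e$ and passes the goal through $v_2$ to $v_1$, which finally applies $d$. The nesting of the calls is the macro hierarchy $\langle\langle b\rangle,e,\langle\langle d\rangle\rangle\rangle$.

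### 3.4 Theoretical Properties

The first two theorems are due to Jonsson (2009). Recall that goals are non-empty throughout.

**Theorem 3.2.** *For $P\in\mathbf{IR}$, every macro built by MacroPlanner is well-defined, and every solution expands to a plan for $P$.*

The proof, in Appendix A, checks that the label of each arc can be executed.

**Theorem 3.3.** *Let $P\in\mathbf{IR}$. If $P$ has a plan, then MacroPlanner returns a solution that expands to an optimal plan. Otherwise it returns "fail".*

The proof is in Appendix B. Its idea is that lines 4–5 of Replay perform a step and line 7 performs an exit. Every call therefore traces a route, and $(*)$ supplies a macro that is no longer.

For completeness we add the bounds on running time, which correspond to Jonsson's Theorems 3.5 and 3.6.

**Theorem 3.4.** *MacroPlanner runs in polynomial time on problems in* **IR** *that satisfy either of the following conditions.*

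1. *The goal is a state for $V$, and the pre-condition of every action on a variable $v$ is a state for $V_v$.*
2. *The goal mentions only $r$, and the pre-condition of every action on a variable $v$ is a state for $\{v\}\cup Pa(v)$. The values it requires of $Pa(v)$ depend only on the value that the action assigns to $v$, and they are the initial values if it assigns $init(v)$.*

*In the units defined in Appendix C, building the macros takes time $O(|V||A|^4)$ in case 1 and $O(|A|\sum_v|D(v)|^3)$ in case 2.*

Jonsson states the second bound without the restriction on the goal. Appendix C shows that the algorithm can take exponential time if the restriction is removed. This does not affect Theorem 3.3.

## 4. Related Work

We first discuss work on macros, and then work on the order in which actions are applied.

### 4.1 Macro-Based Planning

The algorithm originates with Jonsson (2007). The closest earlier argument, and the only proof of Theorem 3.3 in this generality that we know, is in Appendix B of Jonsson (2009). The insight that work on ancestors can be postponed is already present in the exchange step of his Lemma B.3. Our contribution is the replay with clocks, which replaces that lemma and carries out all postponements at once.

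The supporting arguments are condensed versions of his. Our Appendix A follows his Lemmas A.1 and A.2, the last paragraph in the proof of our Lemma B.2 plays the role of his Lemma B.2, and the counting in our Appendix C follows his Lemma 3.4 and Appendix C.

Giménez and Jonsson (2008) used macros to generate exponentially long plans for the class 3S in polynomial time. Bäckström and Jonsson (2012) studied compact representations of plans more generally.

### 4.2 Pruning and Factored Planning

Several methods preserve optimality while working on one subgoal at a time. Wolfe and Russell (2011) do so for unary actions in bounded intention planning, which Sievers, Wehrle, and Helmert (2014) related to stubborn sets. The pruning rules of Nissim, Apsel, and Brafman (2012) have a similar motivation. Decoupled search (Gnad, Hoffmann, & Domshlak, 2015) schedules each leaf component independently along a path of a center component, much as the parents of a variable are treated here. These results concern other algorithms, and we do not use them.

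Delaying a computation until its result is demanded is the familiar principle of lazy evaluation (Henderson & Morris, 1976). Replay applies it to the execution of a plan, in the manner of lazy updates in tree data structures.

## 5. Conclusion

We have shown that the optimality of MacroPlanner on **IR** comes from a simple fact: the lazy execution of any plan is one of the hierarchies that the algorithm considers, up to replacing parts by macros that are no longer. The tree structure gives each variable a single clock to follow, and keeps the subtrees of its parents apart. Since the replay uses each position of the plan at most once, the same proof covers non-negative action costs, provided that lengths are replaced by costs in both the algorithm and the analysis.

## Appendix A. Proof of Theorem 3.2

We use induction on the tree. Assume that the macros for the parents of $v$ are well-defined. Let $x\sim(v=p(v))$ and $\sigma\in\text{Compose}(v,p,x)$. The macros in $\sigma$ concern disjoint sets $V_w$ and each starts in $p|V_w$, so $\sigma$ leads from $p$ to $p\oplus post(\sigma)$. This state matches $x$ on $v$, which is untouched. It also matches $x$ on each $V_w$, which either matched already or received a macro for that purpose.

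Taking $x=pre(a)$ or $x=z$, we see that the label of every arc leads from its start to its end, and that an exit for $z$ ends in a state matching $z$. Each macro in $M_v$ comes from a route, so it is well-defined and ends in a state matching a member of $Z_v$. Since $Z_r=\{goal\}$, every solution expands to a plan. $\square$

## Appendix B. Proof of Theorem 3.3

Both lemmas concern the run of Replay$(r,goal)$ on an arbitrary plan.

**Lemma B.1.** *In every call Replay$(v,x)$, we have $pre(a)\sim(v=c(v))$ on line 4 and $x\sim(v=c(v))$ on line 7.*

*Proof.* Lines 5–6 apply the actions on $v$ in the order of the plan, so $c(v)=s_{\tau(v)}(v)$ on lines 4 and 7. On line 4 we have $a=a_{\tau(v)+1}$, hence $pre(a)\sim s_{\tau(v)}$.

Clocks never decrease and $\tau(v)$ never overtakes $\tau(v^+)$, so $\tau(v)=\tau(v^+)$ on line 7. It remains to note that every call has $x\sim s_{\tau(v^+)}$, where $\tau(v^+)$ is constant during the call. This holds for the initial call and for calls made on line 4. Calls made on line 7 inherit it, because the two clocks are equal there. $\square$

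**Lemma B.2.** *Suppose that a call Replay$(v,x)$ changes $c|V_v$ from $p$ to $q$ and applies $k$ actions, counting those of nested calls. Then $q\sim x$, and $M_v$ contains a macro of length at most $k$ from $p$ to $q$.*

*Proof.* We use induction on the calls, in the order in which they return.

Consider one execution of line 4 or line 7. Let $y$ be $pre(a)$ or $x$, respectively, and let $p'$ be $c|V_v$ when the line begins. A call for a parent $w$ changes $c$ only on $V_w$, and these sets are disjoint. The line therefore calls exactly the parents with $(p'|V_w)\not\sim y$, each starting from $p'|V_w$. By induction, each such call ends in a state matching $y$, and $M_w$ has a macro with the same endpoints whose length is at most the number of actions that the call applies. These macros form a sequence $\sigma\in\text{Compose}(v,p',y)$, and the line ends in $p'\oplus post(\sigma)$. By Lemma B.1 we have $y\sim(v=p'(v))$, so this state matches $y$. For line 7 this says that $q\sim x$.

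It follows that each execution of lines 4–5 moves $c|V_v$ along a step, and that line 7 moves it along an exit for $z=x|V_v$. To see that $z\in Z_v$, note that $x$ is $goal$ or the pre-condition of an action on a proper descendant of $v$. Moreover, $z$ is non-empty, because the call is either the initial one or was caused by a mismatch on $V_v$. We thus have a route of length at most $k$ from $p$ to $q$.

Finally, $c|V_v$ changes only during calls for $v$. So $p$ is either $init|V_v$ or the state in which the previous call for $v$ ended. By induction, the latter is the post-condition of a macro in $M_v$. Now $(*)$ gives the required macro. $\square$

To prove the theorem, suppose that $P$ has a plan, and replay an optimal one, of length $n$. The initial call starts in $init$ and applies at most $n$ actions. By Lemma B.2, MacroPlanner has a solution of length at most $n$. By Theorem 3.2 it expands to a plan, which must be optimal. If $P$ has no plan, then by Theorem 3.2 there are no solutions, and the algorithm returns "fail". $\square$

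## Appendix C. Proof of Theorem 3.4

Let $S_v$ be the set of states reachable from $init|V_v$ by steps and exits, and let $g_v=|S_v|$. This set contains every state that the algorithm meets for $v$, and $M_v$ has at most one macro for each ordered pair of its states.

In case 1, a step for $a$ ends in $pre(a)\oplus post(a)$ and an exit for $z$ ends in $z$. Hence $g_v\le|A|+2$.

In case 2, each member of $Z_v$ mentions only $v$, so exits do not change the state. Every $p\in S_v$ is therefore $init|V_v$ or the end of a step. By hypothesis, $p(v)$ determines $p(w)$ for each parent $w$. Since $p|V_w\in S_w$, induction on the tree shows that $p(v)$ determines $p$. Hence $g_v\le|D(v)|$.

In both cases, a condition given to Compose determines the end state for each parent that needs a macro. Each parent thus has at most one candidate. We charge one unit for such a call, and one for an operation on states or lengths. For each $v$ there are at most $g_v$ runs of Solve, each expanding at most $g_v$ states. An expansion makes at most $|A|+1$ calls to Compose and costs $O(|A|g_v)$ units with simple lists. The total is $O(|A|\sum_v g_v^3)$, which gives both bounds.

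A shortest route can be chosen with at most $g_v$ arcs. The largest length $\ell_v$ in $M_v$ therefore satisfies $\ell_v\le g_v(1+\sum_{w\in Pa(v)}\ell_w)$, and has polynomially many bits. So each unit takes polynomial time, as does the construction of the causal graph and its reduction. $\square$

**The goal in case 2.** Take $k$ copies of the variables $v_1,v_2$ and the actions $b,d$ of Section 3.3, with a single root $v_3$. Let $e$ require every copy of $v_2$ to be $1$, and let the goal set all variables to $1$. Every condition of case 2 holds except the one on the goal. Each copy of $v_2$ has a macro from $(v_1=0,v_2=0)$ to $(v_1=0,v_2=1)$, built for $pre(e)$. It has another from the same state to $(v_1=1,v_2=1)$, built for the goal. Both match $pre(e)$, so Compose$(v_3,init,pre(e))$ returns $2^k$ sequences.
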